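# Limits of Group-Based Re-publication against Weak Background Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*m*-Invariance protects a changing table from an adversary who knows no sensitive values. Later work gave attacks that use some such knowledge, and proposed stronger principles in response. We bound what any principle can achieve when the members of each published group can be identified.

Suppose that a table has $N$ tuples, and that $r$ random tuples are replaced between releases. Each release has groups of at most $g$ tuples and at most $c$ counterfeits. Once $n$ tuples have appeared, let $\rho=N/n+g(r+c)/N$. An adversary who knows a random $\varepsilon$-fraction of the sensitive values can deduce all but an expected $\rho/\varepsilon$-fraction of them, whatever the data and the publishing algorithm. Independent guesses with advantage $\sqrt{\varepsilon}$ give the same error rate up to a factor of 4.

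For independent uniform values from a fixed domain, and $r+c\ge\varepsilon^{-1}\ln(1/\varepsilon)$, we give a publisher that matches the threshold $\rho\asymp\varepsilon$. On uniform planar data, we show that small overlapping boxes escape the bound, so identifiability is a necessary assumption.

**General Terms:** Algorithms, Theory.

**Keywords:** Privacy, Re-publication, *m*-invariance, Lower Bounds.

## 1. INTRODUCTION

A common way to anonymize a table is to divide its tuples into groups and publish the sensitive values of each group without saying who owns which. If the table is updated and published again, an adversary can compare the releases.

Xiao and Tao [22] handle insertions and deletions with *m-invariance*. Each group shows at least $m$ values, all distinct, and a tuple sees the same set of values throughout its life. A missing value is supplied by a *counterfeit* tuple. They prove that the disclosure risk is at most $1/m$, and their experiments use only a few counterfeits per release.

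Their adversary knows every identity, quasi-identifier (QI) and lifespan, but no sensitive value. They ask for extensions to other background knowledge and to *anatomy* [21], which publishes exact QI values. They also suggest that *global recoding*, in which the boxes of different groups are disjoint, could replace their overlapping boxes. We study how far these extensions can go.

### 1.1 Motivation

Table 1 follows one group through a 2-invariant history.

| Release | Members | Published values |
|---|---|---|
| 1 | Ann, Ben | asthma, ulcer |
| 2 | Ben, Cho | asthma, ulcer |
| 3 | Cho, Dev | asthma, ulcer |

**Table 1: Four patients protected by one secret bit**

Every patient has risk $1/2$. However, Ann and Cho must have the same disease, and Ben and Dev must have the other one. This is the *equivalence attack* of He, Barman and Naughton [12]. When a thousand patients have passed through the group, there are still only two possible worlds. An adversary whose independent guesses are right 55% of the time can take a majority vote, and learns all thousand diseases with probability above 99%.

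The example relies on one particular way of reusing a group. The known defenses [12, 17] therefore group tuples more carefully. A publisher has much freedom here. It may merge groups, reshuffle them, abandon invariance, or place counterfeits wherever they help most. Can some combination of these measures keep groups small and counterfeits rare, and still withstand weak background knowledge?

### 1.2 Contributions

Under the random deletions used in the experiments of [22], the answer is no whenever group membership is identifiable and updates are small relative to the table. The governing quantity is

$$\rho=\frac Nn+\frac{g(r+c)}{N}. \tag{1}$$

First, we give one polynomial-time attack that works against all such publishers (Theorem 1). Given hints of strength $\varepsilon$, it errs on an expected fraction of at most $4\rho/\varepsilon$ of the tuples. It needs neither a prior distribution nor the publisher's algorithm. Over a long history, protection therefore requires $g(r+c)=\Omega(\varepsilon N)$. For constant $g$ and $\varepsilon$, and $r=o(N)$, the number of counterfeits must be linear in the size of the table.

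Second, we show that the adversary need not wait for a long history if the groups have small diameter and the QI values are uniformly distributed. In that case the attack also exposes tuples that are still in the table (Theorem 2).

Third, we construct a publisher that matches the threshold, for independent uniform values from a fixed domain and $r+c\ge\varepsilon^{-1}\ln(1/\varepsilon)$ (Theorem 3). With $m$ values and $\varepsilon\ge\sqrt{\ln N/N}$, it can be made $m$-invariant using $O(\varepsilon N)$ counterfeits (Corollary 2). In this setting, for long histories and $r=o(\varepsilon N)$, no principle with identifiable groups of size $m$ saves more than a constant factor.

Finally, we separate the recoding schemes. On uniform planar data, overlapping boxes can keep the adversary near blind guessing, at parameters for which disjoint boxes must disclose almost everything (Theorem 4).

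Section 2 sets up the model. Section 3 presents the attacks, Section 4 the matching publisher, and Section 5 the separation. Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendix.

## 2. BASIC DEFINITIONS

Each tuple $t$ has an identity, a QI vector, and a sensitive value $x_t\in[\lambda]=\{1,\dots,\lambda\}$, where $\lambda\ge2$. Entropy $H$ and mutual information $I$ use natural logarithms.

**DEFINITION 1 (WORKLOAD).** *The snapshots $T(1),\dots,T(h)$ have $N\ge2$ tuples each. Snapshot $T(j+1)$ arises from $T(j)$ by deleting $r\ge1$ tuples and inserting $r$ new ones. Conditioned on everything up to and including release $j$, the deleted set is a uniformly random $r$-subset of $T(j)$. The* **historical union** *$U=\bigcup_jT(j)$ has $n=N+(h-1)r$ tuples.*

The contents of the tuples are arbitrary unless stated otherwise. As in [22], the adversary knows the identity, QI vector and lifespan of every tuple.

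A *release* partitions $T(j)$ into groups. For each group, it reports a multiset consisting of the members' sensitive values and any counterfeit values, together with the number of counterfeits. It also gives either a list of the members or a box containing their QI vectors.

**DEFINITION 2 (CLEAR GROUP).** *A group is* **identifiable** *if its members are listed, or if its box contains no other tuple of $T(j)$. It is* **clear** *if it is identifiable and has no counterfeit. Otherwise it is* **blurred**.

The adversary can recognize clear groups by counting. Every group is identifiable under global recoding, and also under anatomy when QI vectors are distinct. In these cases there are at most as many blurred groups as counterfeits. A tuple withheld from a release may be treated as a blurred group of size one.

**DEFINITION 3 (PUBLISHER).** *A* **$(g,c)$-publisher** *is an online algorithm, possibly randomized, whose groups have at most $g$ real members, and whose expected number of blurred groups in each release is at most $c$.*

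No generalization principle is assumed, and the publisher's time and memory are unlimited.

**DEFINITION 4 (HINTS).** *The adversary holds a hint $Z_t\in[\lambda]\cup\{\bot\}$ for each $t\in U$. Let $\alpha,\gamma\in(0,1]$. The hints have* **strength** *$\varepsilon=\alpha\gamma^2$ if, conditioned on all snapshots and releases, they are independent and satisfy*

$$\Pr[Z_t\ne\bot]\le\alpha,\qquad \Pr[Z_t=x_t]-\Pr[Z_t=v]\ge\alpha\gamma\quad\text{for all }v\in[\lambda]\setminus\{x_t\}.$$

*A* **standard** *hint is generated with fresh randomness. It is $\bot$ with probability $1-\alpha$, a copy of $x_t$ with probability $\alpha\gamma$, and a uniform value otherwise. Standard hints with $\gamma=1$ form an* **$\varepsilon$-sample**.

On their own, standard hints raise the chance of guessing a uniform value from $1/\lambda$ to at most $1/\lambda+\sqrt\varepsilon$. The definition models outside information that the publisher cannot see. It does not cover predictions made solely from the QI values.

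## 3. THEORY OF RECONSTRUCTION

Section 3.1 bounds the ambiguity that a history can retain. Section 3.2 uses hints to remove that ambiguity, and Section 3.3 treats groups of small diameter.

### 3.1 The Ambiguity Space

**DEFINITION 5 (AMBIGUITY SPACE).** *Let $K$ be the space of vectors $z\in\mathbb R^U$ such that $\sum_{t\in G}z_t=0$ for every clear group $G$ of every release. For $X\subseteq U$, let $D(X)$ be the dimension of the projection of $K$ onto the coordinates in $X$.*

If two assignments of values both agree with the releases, then their indicator vectors for any one value differ by an element of $K$.

A publisher controls which equations it reveals, and may try to make them redundant. It cannot control who leaves next. When exactly one member leaves a clear group, that member's value is determined by the values of tuples that stay longer. Ordered by departure time, these equations form a triangular system.

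**LEMMA 1.** *Every $(g,c)$-publisher satisfies $\mathbb E\,D(U)\le\rho n$.*

### 3.2 Decoding from Hints

To attack a set $X\subseteq U$, the adversary solves a linear program with a probability vector $y_t\in\mathbb R^\lambda$ for each $t\in U$:

$$\text{maximize}\sum_{t\in X:\ Z_t\ne\bot}y_{t,Z_t}\quad\text{subject to}\quad\sum_{t\in G}y_t=\operatorname{hist}(G)\ \text{ for all clear }G. \tag{2}$$

Here $\operatorname{hist}(G)$ is the published vector of value counts. The guess for $t$ is a value that maximizes $y_{t,v}$.

**LEMMA 2.** *Fix the snapshots, the releases, and a set $X\subseteq U$.*

1. *With hints of strength $\varepsilon$, program (2) guesses at most $4D(X)/\varepsilon$ tuples of $X$ wrongly, in expectation.*
2. *With an $\varepsilon$-sample, Gaussian elimination leaves at most $D(X)/\varepsilon$ values in $X$ undetermined, in expectation.*

The two lemmas give our main lower bound.

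**THEOREM 1.** *Consider any $(g,c)$-publisher on the workload of Definition 1. With hints of strength $\varepsilon$, a polynomial-time adversary recovers all but an expected $4\rho/\varepsilon$-fraction of the sensitive values in $U$. With an $\varepsilon$-sample, it deduces all but an expected $\rho/\varepsilon$-fraction with certainty.*

**COROLLARY 1.** *Let $n\ge32N/\varepsilon$. If a $(g,c)$-publisher limits every adversary with hints of strength $\varepsilon$ to an expected success rate of $3/4$, then $g(r+c)\ge\varepsilon N/32$.*

Indeed, Theorem 1 forces $\rho\ge\varepsilon/16$, while $N/n\le\varepsilon/32$.

### 3.3 Compact Groups

Theorem 1 takes effect after the table has turned over about $1/\varepsilon$ times, when most of its victims have already been deleted. Publishers usually also want the members of a group to have similar QI values. This lets the attack succeed much sooner.

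**THEOREM 2.** *On the workload of Definition 1, let each QI vector be uniform in $[0,1]^d$, independently of the others and of everything before its insertion. Suppose that every group of a $(g,c)$-publisher has $\ell_\infty$-diameter at most $\ell$, where $N^{-1/d}\le\ell\le1$. Put*

$$\theta=\big((r+c)\,\ell^d\big)^{1/(d+1)}.$$

*With hints of strength $\varepsilon$, program (2) recovers all but an expected $4(4d+5)\,\theta n/\varepsilon$ of the values in $X=U\setminus T(1)$.*

**EXAMPLE 1.** Fix $d$ and $\varepsilon$. Let $\ell^d=\operatorname{polylog}(N)/N$ and $r+c\le N^{0.99}$. After about $N$ insertions, the attack makes $o(N)$ expected errors on the inserted tuples. At that time, these tuples make up about a $1-1/e$ fraction of the current table. ∎

## 4. A MATCHING PUBLISHER

The proof of Lemma 1 shows that lasting ambiguity arises when several members leave a group together, or when one leaves a blurred group. We now turn such events into fresh secret bits.

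**THEOREM 3.** *Fix $\lambda\ge2$ and $\eta\in(0,1/4)$. On the workload of Definition 1, let the QI vectors be fixed in advance, and let each sensitive value be drawn independently and uniformly on insertion. Let $g\ge\lambda$ and $r+c\le N$. There is a $(g,c)$-publisher that lists the members of every group, never uses more than $c$ counterfeits in a release, and has the following property.*

*For every $h$, any adversary who knows the algorithm and holds standard hints of strength $\varepsilon$ correctly guesses an expected fraction of at most*

$$\frac1\lambda+2\eta+C\left(\frac{\varepsilon'}{\min\{\rho,1\}}\right)^{1/4},\qquad\text{where }\ \varepsilon'=\varepsilon+\frac{\ln(r+c+1)}{r+c},$$

*of the values in $U$. The constant $C$ depends only on $\lambda$ and $\eta$.*

In this setting, let $\varepsilon\to0$ with $r+c\ge\varepsilon^{-1}\ln(1/\varepsilon)$, so that $\varepsilon'=O(\varepsilon)$. If $\rho/\varepsilon\to0$, every publisher loses a $1-o(1)$ fraction of the values. If $\rho/\varepsilon\to\infty$, we can let $\eta$ decrease slowly and hold the adversary to $1/\lambda+o(1)$. Both terms of (1) are therefore needed.

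From now on, $C$ denotes constants that depend only on $\lambda$ and $\eta$.

### 4.1 The Algorithm

Updates are processed in *epochs* of $L$ steps. Set

$$L=1+\Big\lfloor\frac{c}{\lambda r}\Big\rfloor,\quad R=Lr,\quad p=1-\Big(1-\frac rN\Big)^L,\quad b=\lambda\min\big\{\lfloor g/\lambda\rfloor,\lfloor1/p\rfloor\big\}.$$

Thus $p$ is the probability that a tuple present at the start of an epoch leaves during it. We have

$$\frac{r+c}{\lambda+1}\le R\le r+c,\qquad\frac R{2N}\le p\le\frac RN,\qquad\frac{\min\{gp,1\}}2\le bp\le\lambda. \tag{3}$$

We may assume $R\ge2\lambda/\eta$, since otherwise the theorem holds trivially for a large enough $C$. Then $b\le\eta N$. Let $M$ be the largest multiple of $b$ not exceeding $(1-\eta)N$, so that $M\ge(1-2\eta)N$.

The publisher keeps $M$ *slots*, divided into *blocks* of size $b$. Each slot has a secret *label* in $[\lambda]$. A labeling of a block is *balanced* if it uses each label $b/\lambda$ times. Initially, the blocks receive independent, uniformly random balanced labelings. Tuples that get no slot are kept in a *pool*.

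At the end of an epoch, a slot is *vacant* if its occupant has left. A *newcomer* is a tuple that arrived during the epoch and is still present. There are at least as many newcomers as vacant slots. The first release counts as epoch 0, in which all slots are vacant and all tuples are newcomers. Each epoch ends with three phases.

**Swap.** In each block with at least two vacant slots, choose a uniformly random pair of them, and exchange their labels with probability $1/2$. Epoch 0 skips this phase.

**Seating.** Choose uniformly among all ways of filling the vacant slots with distinct newcomers whose values equal the labels. If there is no such way, call the epoch *bad*, fill the vacant slots with the earliest newcomers, and call these tuples *misfits*. The remaining newcomers join the pool and stay there until deleted.

**Publication.** Publish the occupants of each block as one group, and each pool tuple as a group of its own. Use no counterfeits.

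In the other $L-1$ releases of an epoch, keep the groups unchanged and let departed members become counterfeits. Omit groups with no real member. Publish each newcomer alone, with counterfeits for the other $\lambda-1$ values. This takes at most $\lambda(L-1)r\le c$ counterfeits.

This version discloses the values in the pool, which accounts for the term $2\eta$. Section 4.4 gives an $m$-invariant version.

### 4.2 The Seating Phase

At the start of each epoch, number the tuples $1,\dots,N$, with the occupant of slot $s$ receiving number $s$ and the pool following in order of arrival. Number later arrivals in order as well. The *pattern* $\mathcal P$ records the deletions of all epochs in terms of these numbers, and the pairs chosen for swapping. It does not record whether the swaps took place.

Because deletions are uniform, the pattern can be drawn in advance. Its epochs are independent of one another, of the sensitive values, and of the publisher's other coins. Let $V_e$ be the labeling after the swaps of epoch $e$. Put $V=(V_0,\dots,V_{\bar e})$, where $\bar e$ is the last complete epoch.

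Seating depends on the labels, so it leaks information about them. The next lemma bounds the leak.

**LEMMA 3.** *There is a random variable $W$ such that $(\mathcal P,W)$ determines all lifespans and releases, and $I(V;W\mid\mathcal P)\le C\varepsilon'n$. The expected number of misfits created in any one epoch is at most $C$.*

### 4.3 The Swap Phase

For a distribution $\mu$ on $[\lambda]$, define its *deficiency* as $\operatorname{def}(\mu)=\ln\lambda-H(\mu)$. Whenever the labels of a block are predictable, a random swap increases their entropy.

**LEMMA 4.** *Consider a random balanced labeling of a block, with marginals $\mu_s$, and put $a=\frac1b\sum_s\operatorname{def}(\mu_s)$. Independently of the labeling, choose $i$ disjoint pairs of slots, each marginally uniform. Exchange the labels of each pair independently with probability $1/2$. The entropy of the result, conditioned on the pairs, exceeds the original entropy by at least $ia/(4\lambda)$.*

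A *seat* is a pair $(e,s)$ such that slot $s$ is filled in epoch $e$. Its label is $V_e(s)$. A block has $\nu=b(1+\bar ep)$ seats in expectation. Put $\Delta=\max\{bp,\ b/\nu\}$.

**LEMMA 5.** *Mark each seat of a block independently with probability $q$. Let $S$ be the set of marked seats, and $V_S$ their labels. Then*

$$\mathbb E|S|\ln\lambda-H(V_S\mid S,\mathcal P)\le Cq^2\nu/\Delta.$$

For $q\ll\Delta$, the marked labels thus have nearly maximal entropy. An adversary who could predict typical seats would have $\Omega(qn)$ information about the marked ones. This is more than the releases and hints supply when $q\gg\varepsilon'$. The proof of Theorem 3 chooses $q$ between these two scales.

### 4.4 Enforcing m-Invariance

**COROLLARY 2.** *In the setting of Theorem 3, let $\lambda=m$. There is a constant $\kappa=\kappa(m,\eta)$ such that the following holds whenever $\sqrt{\ln N/N}\le\varepsilon\le1/\kappa$. Some $m$-invariant publisher with listed members uses $O(\varepsilon N)$ expected counterfeits per release, and limits every adversary with standard hints of strength $\varepsilon$ to an expected success rate of $1/m+3\eta$.*

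By Corollary 1, every publisher with identifiable groups of size $m$ needs at least $\varepsilon N/(32m)-r$ counterfeits to achieve even a success rate of $3/4$ over a long history.

## 5. OVERLAPPING BOXES

Definition 2 counts a group as blurred if its box contains an outsider. The next construction shows that this clause cannot be dropped, even for small boxes.

**THEOREM 4.** *Fix $\lambda=m$. On the workload of Definition 1, let the QI vectors be uniform in $[0,1]^2$ and the values uniform in $[m]$, all drawn independently on insertion. There is an $m$-invariant publisher, using boxes, with these properties:*

1. *Each release has $O(\sqrt N)$ expected counterfeits.*
2. *In each release, with probability $1-O(1/N)$, all boxes have side $O((\ln N)^{3/4}/\sqrt N)$.*
3. *For every $h$, any adversary who knows the algorithm and holds standard hints of strength $\varepsilon$ has expected success rate at most $1/m+O\big(\sqrt{\varepsilon+\ln(r+1)/r}\big)$.*

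**EXAMPLE 2.** Take $r\approx\sqrt N$, $n\approx N^{3/2}$ and $\varepsilon=N^{-1/4}$. Theorem 4 holds the adversary to $1/m+o(1)$. Now consider any publisher with disjoint boxes, groups of size at most $m$, and $O(\sqrt N)$ counterfeits. It has $\rho=O(N^{-1/2})$, so on the same data it loses a $1-O(N^{-1/4})$ fraction of the values. ∎

## 6. RELATED WORK

The closest results are attacks on $m$-invariance itself. He, Barman and Naughton [12] identify equivalence attacks and give a defense based on minimum cuts. Riboni and Bettini [17] observe that compromised tuples expose others through correlations between releases, and propose the Cor-Split defense. The observation behind Table 1 belongs to these papers. Theorem 1 is different in kind, because it covers every defense that publishes small identifiable groups with few counterfeits. We know of no earlier bound of this form, or of a matching construction.

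Other work changes the model. Bu et al. [2] allow sensitive values to change. Riboni, Pareschi and Bettini [18] defend against probabilistic knowledge that the publisher can estimate, and also allow the adversary to know group membership. Tao et al. [20] study corrupted individuals in a single release. Further attacks exploit independent publishers [9], learned correlations [14], or minimal generalization [4]. Our attack applies to one publisher who coordinates all releases and may use any grouping rule.

Linear algebra has long been used to audit sum queries [3], and reconstruction by linear programming is due to Dinur and Nissim [6] and was developed in [7]. There the queries come from the analyst, whereas here the defender selects every equation after seeing the data. Cohen et al. [5] reconstruct data through deletions chosen by the attacker. Our adversary is passive. Differential privacy under continual observation [8] uses noisy counts, and is not restricted by Theorem 1.

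Several of our tools have precedents. The elimination order in Lemma 1 resembles the rate bound for locally recoverable codes in [19]. Part 2 of Lemma 2 is a standard rank argument, related to the area theorem for erasure decoding [1]. Part 1 follows the usual analysis of regression on a subspace. Lemma 5 uses the entropy production method [11], and Theorem 4 relies on minimax matching [10, 15]. The use of a sparse random set of revealed variables is related to the pinning argument of [16].

## 7. CONCLUSIONS

Under random deletions, long-term protection against hints of strength $\varepsilon$ requires $g(r+c)=\Omega(\varepsilon N)$ from any publisher with identifiable groups. For independent uniform values from a fixed domain, and $r+c\ge\varepsilon^{-1}\ln(1/\varepsilon)$, this is optimal up to a constant factor.

The results are asymptotic and concern the fraction of values recovered. They say little about the short histories in the experiments of [22], and they do not contradict the guarantee of that paper, whose adversary has no hints. Three questions remain open: the threshold when the sensitive domain grows, the best exponent in Theorem 2, and the box size that overlapping groups need when sensitive values are correlated with QI values.

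## APPENDIX

**Proof of Lemma 1.** Call a tuple *solitary* if it is deleted right after some release $j<h$, its group in that release is clear, and no other member of the group is deleted in the same step.

Suppose that a nonzero $z\in K$ is supported on solitary tuples. Take a tuple $t$ in its support with the latest deletion time. All other members of the last group of $t$ outlive it, so $z$ vanishes on them. The equation of that group gives $z_t=0$, a contradiction. Hence $D(U)$ is at most the number of non-solitary tuples.

There are $N$ tuples in $T(h)$. In each step, the expected number of tuples deleted from blurred groups is at most $gc\cdot r/N$. The expected number deleted together with another member of their group is at most $r(g-1)\frac{r-1}{N-1}\le gr^2/N$. Summing over the steps,

$$\mathbb E\,D(U)\le N+(h-1)r\cdot\frac{g(r+c)}N\le\rho n.\qquad∎$$

**Proof of Lemma 2.** (1) The indicator vectors of the true values form a feasible solution $y^0$ of (2). Let $y$ be an optimal solution, and let $\delta$ be the restriction of $y-y^0$ to $X$. Let $P$ be the orthogonal projector of $\mathbb R^X$ onto the projection of $K$. Its trace is $D(X)$, and it fixes each column $\delta_{\cdot,v}$.

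Put $\sigma=\sum_{t\in X}(1-y_{t,x_t})$. Each row satisfies $\|\delta_t\|_2^2\le2(1-y_{t,x_t})^2$, so $\|\delta\|_2^2\le2\sigma$.

Let $\zeta_{t,v}=\mathbf 1[Z_t=v]$ for $t\in X$, and let $\xi=\zeta-\mathbb E\zeta$. By Definition 4,

$$\langle\mathbb E\zeta,\delta\rangle=\sum_{t\in X}\sum_{v\ne x_t}y_{t,v}\big(\Pr[Z_t=v]-\Pr[Z_t=x_t]\big)\le-\alpha\gamma\sigma.$$

Optimality gives $\langle\zeta,\delta\rangle\ge0$. Applying $P$ to each column, we obtain

$$\alpha\gamma\sigma\le\langle\xi,\delta\rangle=\langle P\xi,\delta\rangle\le\|P\xi\|_2\sqrt{2\sigma}.$$

Thus $\sigma\le2\|P\xi\|_2^2/(\alpha\gamma)^2$. The rows of $\xi$ are independent, so

$$\mathbb E\|P\xi\|_2^2=\sum_tP_{tt}\sum_v\operatorname{Var}(\zeta_{t,v})\le\alpha D(X).$$

Hence $\mathbb E\sigma\le2D(X)/\varepsilon$. A wrongly guessed tuple has $y_{t,x_t}\le1/2$, so there are at most $2\sigma$ of them.

(2) Regard each $t\in X$ as the linear functional $z\mapsto z_t$ on $K$. These functionals span a space of dimension $D(X)$. Call $t$ *free* if its functional is outside the span of those of the sampled tuples in $X\setminus\{t\}$. If $t$ is not free, then the group equations and the sample determine $\mathbf 1[x_t=v]$ for every $v$.

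The functionals of the sampled free tuples are linearly independent, so there are at most $D(X)$ such tuples. Whether $t$ is free is independent of whether $t$ is sampled. Therefore $\varepsilon$ times the expected number of free tuples is at most $D(X)$. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to show that $\mathbb E\,D(X)\le(4d+5)\theta n$. This is trivial if $\theta>1/2$. Otherwise, divide the cube into $w^d$ equal cells, where $w=\lceil\theta/\ell\rceil$. Since $\theta\ge\ell$, we have

$$w\ell\le2\theta\le1,\qquad(r+c)w^{-d}\le\theta.$$

A tuple is a *border* tuple if it lies within distance $\ell$ of the boundary of its cell, and an *interior* tuple otherwise. A group with an interior tuple of cell $Q$ lies entirely in $Q$. Call $Q$ *spoiled* at time $j$ if some such group of release $j$ is blurred. At each time, the expected number of spoiled cells is at most $c$.

Suppose that $z\in K$ vanishes on border tuples and that $Q$ is unspoiled at time $j$. Adding the equations of the groups that contain interior tuples of $Q$ gives

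$$\sum_{t\in T(j)\cap Q}z_t=0. \tag{4}$$

Call an insertion or deletion in step $j\to j+1$ *crowded* if its cell is spoiled at time $j$, or contains another update of the same step. Let $B$ consist of:

- all border tuples;
- all tuples whose insertion or deletion is crowded;
- all tuples with an uncrowded insertion after which their cell is spoiled in every remaining release.

We claim that any $z\in K$ vanishing on $B$ also vanishes on $X$. Take $t\in X\setminus B$, inserted into $Q$ in step $j\to j+1$. Then $Q$ is unspoiled at time $j$, and there is a first later time $j'$ at which it is unspoiled. Every other update in $Q$ between $j$ and $j'$ is crowded. Subtracting (4) at time $j$ from (4) at time $j'$ leaves $z_t=0$. This proves the claim, and so $D(X)\le|B|$.

It remains to bound $\mathbb E|B|$. A tuple is a border tuple with probability at most $2dw\ell\le4d\theta$. QI vectors are independent of lifespans, so an update shares its cell with another update of its step with probability at most $2rw^{-d}$. An insertion enters a spoiled cell with probability at most $cw^{-d}$. It is therefore crowded with probability at most $2\theta$.

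For deletions, let $N_Q=|T(j)\cap Q|$. This is binomial with mean $\mu=Nw^{-d}$ and variance at most $\mu$. The inequality $(N_Q-3\mu)^2\ge0$ rearranges to

$$N_Q\le2\mu+\frac{(N_Q-\mu)^2}{4\mu}.$$

Hence the spoiled cells contain at most $2c\mu+w^d/4$ tuples in expectation. Also, $w^d/N\le(w\ell)^d\le2\theta$. A deletion is therefore crowded with probability at most $2(r+c)w^{-d}+\theta/2\le5\theta/2$.

The third part of $B$ has at most one tuple for each cell spoiled at time $h$. Its expected size is at most $c\le\theta^{d+1}N\le\theta N$. In total,

$$\mathbb E|B|\le4d\theta n+\tfrac92\theta(n-N)+\theta N\le(4d+5)\theta n.\qquad∎$$

**Proof of Lemma 3.** Consider an epoch with $k$ newcomers. For $e\ge1$ we have $k\le R$, and, given $k$, the departed tuples among the $N$ initial ones form a uniform $k$-subset. The number $n_v$ of vacant slots with label $v$ is then hypergeometric, with mean at most $k(1-\eta)/\lambda$. Swaps do not change this number. For $e=0$ we have $k=N$ and $n_v=M/\lambda$.

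The number of newcomers with value $v$ is binomial with mean $k/\lambda$. In a bad epoch, one of these $2\lambda$ counts deviates from its mean, in the unfavorable direction, by at least $k\eta/(2\lambda)$. Hoeffding's bound $e^{-2x^2/k}$ for a one-sided deviation $x$ holds with or without replacement [13]. Thus

$$\Pr[\text{bad}\mid k]\le2\lambda e^{-k\eta^2/(2\lambda^2)},\qquad\text{and so}\qquad\mathbb E\big[k\,\mathbf 1[\text{bad}]\big]\le C.$$

This bounds the number of misfits.

Let $W_e$ record whether epoch $e$ is bad, which newcomer receives which slot, and the values of the unseated newcomers. In a bad epoch, let it also record the values of the misfits. Then $\mathcal P$ and $W=(W_e)_e$ determine the lifespans and releases. Indeed, the multiset of a block changes as its occupants are replaced, and differs from the balanced multiset only at slots held by misfits. To account for those slots, we also include in $W_e$ the labels of the vacant slots of a bad epoch.

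Given $(\mathcal P,V)$, the variables $W_e$ are independent, because they use disjoint sets of newcomers and coins. Hence

$$I(V;W\mid\mathcal P)\le\sum_eI(V;W_e\mid\mathcal P).$$

Define a summary $W_e'$ as follows. In a bad epoch it equals $W_e$. Otherwise it records only that the epoch is good, and the number $k_v$ of unseated newcomers with each value $v$. Given $(\mathcal P,V)$, each particular good outcome of $W_e$ has probability

$$\lambda^{-k}\prod_v\frac{k_v!}{(n_v+k_v)!}.$$

This is the same for all outcomes with the same summary. So, given $(\mathcal P,W'_e)$, the variable $W_e$ is uniform over its possible outcomes and independent of $V$. It follows that

$$I(V;W_e\mid\mathcal P)\le H(W_e'\mid\mathcal P)\le\ln2+\lambda\,\mathbb E\ln(k+1)+2\ln\lambda\cdot\mathbb E\big[k\,\mathbf 1[\text{bad}]\big].$$

Since $\bar e\le n/R$, the total is at most $C\ln(N+1)+C(n/R)\ln(R+1)$. This is at most $C\varepsilon'n$, by (3) and because $\ln(x+1)/x$ is decreasing. ∎

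**Proof of Lemma 4.** Fix the pairs $(s_1,s_1'),\dots,(s_i,s_i')$. Let $\omega_1,\dots,\omega_i$ be the swap coins, and let $A$ and $A'$ be the labelings before and after. For fixed $\omega$, the map $A\mapsto A'$ is a bijection. Since the coins are independent,

$$H(A')-H(A)=I(\omega;A')\ge\sum_jI\big(\omega_j;A'(s_j)\big)\ge\frac18\sum_j\|\mu_{s_j}-\mu_{s_j'}\|_1^2.$$

For the last step, the $j$-th term is the average relative entropy of $\mu_{s_j}$ and $\mu_{s'_j}$ with respect to their midpoint, and Pinsker's inequality applies to each.

Let $u$ be the uniform distribution on $[\lambda]$. Balance gives $\frac1b\sum_s\mu_s=u$. Also, $\operatorname{def}(\mu)\le\lambda\|\mu-u\|_2^2$, since relative entropy is at most the $\chi^2$-divergence. For a uniform pair of distinct slots,

$$\mathbb E\|\mu_s-\mu_{s'}\|_1^2\ge\mathbb E\|\mu_s-\mu_{s'}\|_2^2=\frac2{b-1}\sum_s\|\mu_s-u\|_2^2\ge\frac{2a}\lambda.$$

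Averaging over the pairs proves the lemma. ∎

**Proof of Lemma 5.** We proceed in three steps.

*Frequency of swaps.* Let $J$ be the number of vacant slots of the block in an epoch $e\ge1$, and let $\beta=\Pr[J\ge2]$. Write $(x)_i=x(x-1)\cdots(x-i+1)$. The number $k$ of newcomers satisfies $k\le R$ and $\mathbb Ek=pN\ge2$. Therefore

$$\mathbb E(J)_i=(b)_i\frac{\mathbb E(k)_i}{(N)_i}\le(2bp)^i,\qquad\mathbb E(J)_2\ge\frac{(bp)^2}4.$$

Since $((J)_2)^2=(J)_4+4(J)_3+2(J)_2$ and $bp\le\lambda$, the second moment of $(J)_2$ is at most $C(bp)^2$. The Cauchy–Schwarz inequality gives $\beta\ge(bp)^2/C$. By symmetry, given $J\ge2$, the chosen pair is uniform in the block.

*Entropy balance.* Let $\mathcal F_e$ consist of the pattern, the marks, and the marked labels up to epoch $e$. Let $\mu_s^e$ be the distribution of $V_e(s)$ given $\mathcal F_e$. Restricting $V_e$ to our block, put

$$a_e=\mathbb E\,\frac1b\sum_s\operatorname{def}(\mu^e_s),\qquad\Phi_e=H_{\max}-H(V_e\mid\mathcal F_e)\ge0,$$

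where $H_{\max}$ is the logarithm of the number of balanced labelings.

The pattern and marks of epoch $e$ are independent of $(V_{e-1},\mathcal F_{e-1})$. Observing a label lowers the conditional entropy by at most $\ln\lambda$. Lemma 4 therefore gives

$$\Phi_0\le qb\ln\lambda,\qquad\Phi_e\le\Phi_{e-1}-\frac{\beta a_{e-1}}{4\lambda}+qbp\ln\lambda.$$

Summing yields $\Phi_e\le q\nu\ln\lambda$ and $\sum_{e<\bar e}a_e\le Cq\nu/\beta$.

We can also apply Lemma 4 to $V_e$, given $\mathcal F_e$, with $\lfloor b/2\rfloor$ random disjoint pairs. The resulting entropy cannot exceed $H_{\max}$, so $a_e\le C\Phi_e/b\le Cq\nu/b$. Combining the two bounds,

$$bp\sum_{e<\bar e}a_e\le Cq\nu\min\Big\{\frac1{bp},\ \bar ep\Big\}\le\frac{Cq\nu}\Delta. \tag{5}$$

*Chain rule.* Let $S_e$ be the set of marked seats of epoch $e$. Later patterns and marks are independent of the labels so far. Hence the quantity in the lemma is the sum over $e$ of

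$$\mathbb E|S_e|\ln\lambda-H\big(V_{S_e}\mid\mathcal F_{e-1},\ S_e,\ \text{the pattern of epoch }e\big),$$

where $\mathcal F_{-1}$ is empty.

Take $e\ge1$. Outcomes with $|S_e|\ge2$ contribute at most

$$\mathbb E(|S_e|)_2\ln\lambda=q^2\,\mathbb E(J)_2\ln\lambda\le Cq^2bp.$$

Each vacant slot is the only marked one with probability at most $q$. A swap replaces two marginals by their average, so by convexity it does not increase the total deficiency of the vacant slots. Each slot is vacant with probability $p$, independently of $\mathcal F_{e-1}$. Outcomes with $|S_e|=1$ therefore contribute at most $qbp\,a_{e-1}$.

In epoch 0, the marked labels are drawn without replacement from a balanced multiset. After $i<b$ draws, let $\mu$ be the distribution of the next one. The hypergeometric variance gives

$$\mathbb E\operatorname{def}(\mu)\le\lambda\,\mathbb E\|\mu-u\|_2^2=\frac{(\lambda-1)i}{(b-1)(b-i)}\le\frac{(\lambda-1)i}{b-1}.$$

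This epoch thus contributes at most $\frac{\lambda-1}{b-1}\mathbb E\binom{|S_0|}2=(\lambda-1)q^2b/2$.

By (5), the total is at most $Cq^2\nu/\Delta+Cq^2\nu$. Since $\Delta\le\lambda$, the lemma follows. ∎

**Proof of Theorem 3.** Put $\rho'=\min\{\rho,1\}$. We may assume $\varepsilon'\le\rho'$. Distinct seats hold distinct tuples, so $(M/b)\nu\le n$, and hence $b/\nu\ge N/(2n)$. Together with (3), this gives $\Delta\ge\rho'/C$.

Give the adversary $\mathcal P$ and $Y=(W,Z)$. For a standard hint, the $\chi^2$ bound gives $I(x_t;Z_t)\le(\lambda-1)\varepsilon$. The hints use fresh randomness, so

$$I(V;Z\mid W,\mathcal P)\le\sum_t\big(H(Z_t)-H(Z_t\mid x_t)\big)\le(\lambda-1)\varepsilon n.$$

By Lemma 3, $I(V;Y\mid\mathcal P)\le C\varepsilon'n$.

Let $\Gamma$ be the expected sum, over all seats, of the deficiency of the seat's label given $(Y,\mathcal P)$. Mark the seats of all blocks with probability $q$, using fresh randomness, and let $S$ be the marked set. Subadditivity of entropy gives

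$$
\begin{aligned}
q\Gamma&\le\mathbb E|S|\ln\lambda-H(V_S\mid Y,S,\mathcal P)\\
&\le\mathbb E|S|\ln\lambda-H(V_S\mid S,\mathcal P)+I(V;Y\mid\mathcal P)\\
&\le Cq^2n/\rho'+C\varepsilon'n.
\end{aligned}
$$

The last line applies Lemma 5 to each block, which is valid because the blocks are independent given $(S,\mathcal P)$. Taking $q=\sqrt{\varepsilon'\rho'}$ gives $\Gamma\le Cn\sqrt{\varepsilon'/\rho'}$.

By Pinsker's inequality, a label with distribution $\mu$ can be guessed with probability at most $1/\lambda+\sqrt{\operatorname{def}(\mu)/2}$. By Cauchy–Schwarz, the expected excess over $1/\lambda$, summed over all seats, is at most

$$\sqrt{n\Gamma/2}\le Cn(\varepsilon'/\rho')^{1/4}.$$

This covers the seated tuples other than misfits, since their values equal their labels.

Three kinds of tuples remain. The expected number of misfits is at most $C(1+\bar e)\le C\varepsilon'n$. The expected number of tuples that join the pool is $(N-M)(1+\bar ep)\le2\eta n$. Finally, a tuple that is never present at the end of an epoch affects the adversary's view through its value only in its own hint. It is guessed with probability at most $1/\lambda+\sqrt\varepsilon$. Adding these contributions proves the theorem. ∎

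**Proof of Corollary 2.** Run the algorithm with $g=m$ and $c=\max\{0,\lceil\kappa\varepsilon N\rceil-r\}$, where $\kappa\ge1$ is large. Then $b=m$ and $\kappa\varepsilon N\le r+c\le N$. It follows that $\varepsilon'\le3\varepsilon$ and $\min\{\rho,1\}\ge\kappa\varepsilon$. For large enough $\kappa$, the bound of Theorem 3 is at most $1/m+3\eta$.

Change only the publication phase. In each block, replace every misfit by a counterfeit that carries the label of its slot. Pack the misfits and pool tuples, by a fixed rule, into as few groups as possible with no repeated value. Complete each of these groups to all $m$ values with counterfeits.

Now every group of every release shows each of the $m$ values exactly once, so the history is $m$-invariant. The releases are still determined by $(\mathcal P,W)$, so the privacy bound still holds.

At the end of an epoch, let $F$ be the number of misfits present, and let $N_v$ be the number of tuples present with value $v$. At most $N_v-M/m+F$ tuples with value $v$ are packed outside the blocks. The number of counterfeits is therefore at most $m\max_vN_v-N+mF$.

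Each $N_v$ is binomial with mean $N/m$, so $\mathbb E[m\max_vN_v-N]=O(\sqrt N)$. By Lemma 3,

$$\mathbb EF\le C\sum_{i\ge0}(1-p)^i=C/p=O(1/\varepsilon)=O(\sqrt N).$$

Releases inside an epoch add at most $c$ counterfeits. The total is $O(\varepsilon N)$. ∎

**Proof of Theorem 4.** We use the minimax matching theorem [15], in the form proved for all sample sizes in [10]. With probability $1-O(1/k)$, the empirical measure of $k$ independent uniform points in $[0,1]^2$ is within $\infty$-transportation distance $O((\ln k)^{3/4}/\sqrt k)$ of the uniform measure. By the triangle inequality and Hall's theorem, two such samples then have a perfect matching whose edges all have this order of length.

At each release, let $N_v$ count the tuples with value $v$. Draw $\max_vN_v$ fresh uniform points, called *anchors*. For each $v$, choose a uniformly random set of $N_v$ anchors, and match it to the tuples with value $v$ so as to minimize the longest edge. Each anchor yields one group, completed to all $m$ values with counterfeits.

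Let $\ell$ be a large constant times $(\ln N)^{3/4}/\sqrt N$. If all edges have length at most $\ell/2$, publish as each group's box the square of side $\ell$ centered at its anchor. Otherwise, publish the unit square as every box.

The history is $m$-invariant. A release has $m\max_vN_v-N$ counterfeits, which is $O(\sqrt N)$ in expectation. Except with exponentially small probability, every $N_v$ is at least $N/(2m)$. The matching theorem then gives property 2.

For property 3, condition on all QI vectors, lifespans and coins of the publisher. The values remain independent and uniform. A release, including its counterfeit counts, is now determined by the histogram $(N_v)_v$ and one bit that says whether the edges were short. Each $N_v$ changes by at most $r$ per step. The releases therefore have entropy at most

$$m\ln(N+1)+(h-1)m\ln(2r+1)+h\ln2=O\big(n\ln(r+1)/r\big).$$

The hints add at most $(m-1)\varepsilon n$ information about the values. Since the values are independent, the sum over $t$ of the information about $x_t$ is at most the information about all values together. The average expected deficiency of a value is thus $O(\varepsilon+\ln(r+1)/r)$. Pinsker's inequality and Cauchy–Schwarz give property 3. ∎
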